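# A Superpolynomial Lower Bound on the Number of Linearized Problems for a Convex Terminal Functional with One Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strekalovsky's criterion for a global maximum of a convex terminal functional requires one linearized control problem for each point of a level surface. We show that polynomially many such problems do not suffice, even for a time-varying linear system with one bounded control and even if the maximum is wanted only up to a large factor. Let $n$ be the state dimension, $s\ge1$ and $K=n^{\exp(-Cs)}\ge2$, where $C$ is an absolute constant. We construct a differentiable functional, the square of a non-Euclidean norm, with the following property. No method, adaptive or randomized, that sees the system only through the exact terminal states of $n^s$ linearized problems can estimate the maximum within the factor $K^2$ for all such systems. Thus, in the worst case, every constant factor requires $n^{\Omega(\log\log n)}$ linearized problems. For deterministic methods the bound persists when arbitrary controls may be tried.

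**Key words:** Convex maximization, global optimality conditions, reachable set, zonoid, oracle complexity, bounded independence.

## 1. Introduction

We study the problem

$$g(x(1))\to\max,\qquad \dot x=b(t)u(t),\quad x(0)=0,\quad |u(t)|\le1,\quad t\in[0,1].\tag{1}$$

Here $b:[0,1]\to R^n$ is bounded and measurable, $u$ is scalar, and $g$ is convex and differentiable. By the Cauchy formula, every linear system with one control from a segment reduces to this form, up to a shift of the terminal state. Write $x(b,u)=\int_0^1bu\,dt$, and let $G(b)$ be the optimal value.

For $p\ne0$, Pontryagin's principle solves the *linearized problem* $\langle p,x(1)\rangle\to\max$ by the control $\operatorname{sgn}\langle p,b(t)\rangle$, where $\operatorname{sgn}0=0$. Its terminal state and value are

$$x_b(p)=\int_0^1 b\operatorname{sgn}\langle p,b\rangle\,dt,\qquad h_b(p)=\int_0^1|\langle p,b\rangle|\,dt.$$

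Suppose that $z=x(b,w)$ does not minimize $g$ on $R^n$. Strekalovsky [1, Theorem 3] proved that the control $w$ is globally optimal iff

$$\langle g'(y),\,x_b(g'(y))-y\rangle\le0\qquad\forall y:\ g(y)=g(z).\tag{E}$$

Criteria of this kind were developed further in [2, 3] and underlie the search methods of [4, 5]. A computation can test (E) at only finitely many points. One would therefore like to keep polynomially many points and still conclude that $w$ is approximately optimal.

For an arbitrary convex feasible set this is impossible: polynomially many linear problems do not determine its Euclidean radius within a factor $o(\sqrt{n/\log n})$ [6, 7]. Those arguments use the freedom to choose any convex body, whereas the reachable set of (1) is a zonoid [8].

Zonoids are much more rigid. They are described within a constant factor by $O(n\log n)$ segments [9], and even by $O(n)$ segments [10]. For quadratic $g=|x|^2$, a convex relaxation gives the maximum within $\pi/2$ [11]. Nor can a distant point be hidden by adding a segment $[-v,v]$, since this shifts almost every $x_b(p)$ by $\pm v$.

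The lower bounds for zonoids known to us concern different questions. In [12, 13] the zonotope is known and the norm is hidden. The results of [14] bound running time under complexity hypotheses, and those of [15] bound storage. Here $g$ is known, computation is free, and only the information obtained about $b$ is counted.

We show that $n^s$ linearized problems can leave the optimal value uncertain by the factor $n^{2\exp(-Cs)}$, whenever $s\ge1$ and this factor is at least 4. For fixed $s$ this is a positive power of $n$. For $s=(\ln\ln n)/(2C)$ it equals $\exp(2\sqrt{\ln n})$.

First, we construct a polynomial of degree $d$ whose $L_1$ norm is not controlled by moments of order up to $c\,d\log d$. This is the main new step. Second, we build a terminal functional from it. Third, we prove the bound for any finite list of controls, and hence for finite versions of (E). Finally, we prove it for randomized methods that solve linearized problems exactly.

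Several tools are borrowed. Divided differences are used to annihilate polynomials as in [16, 17]. Section 3 uses Sherstov's pattern matrix method [18]. Hiding a distribution with matching moments is also the principle of [19]. Lemma 5 patches Taylor polynomials in the manner of Whitney [20].

Below, $|\cdot|$ is the Euclidean norm. Expectations over finite sets are uniform unless stated otherwise. For a function on a cube $\{-1,1\}^I$ we write $\hat f(A)=\mathbb E\,f(\xi)\prod_{i\in A}\xi_i$.

## 2. A Moment Problem on the Discrete Cube

We begin with a signed measure that detects the corner of the absolute value and annihilates polynomials.

LEMMA 1. *There is an absolute constant $C_1$ such that, for every integer $k\ge2$, some even function $\sigma:\mathbb Z\to R$ supported in $1\le|\nu|\le2k$ satisfies*

$$\sum_\nu\sigma(\nu)\nu^j=0\ \ (0\le j\le2k),\qquad \sum_\nu\sigma(\nu)|\nu|=1,\qquad |\sigma(\nu)|\le C_1|\nu|^{-3}e^{-\nu^2/(6k)}.$$

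*Proof.* Let $\Lambda=\{1,3,\dots,2k-1\}\cup\{2,4\}$, and expand

$$Q(t)=\prod_{\nu\in\Lambda}\Big(1+\frac t{\nu^2}\Big)^{-1}=\sum_{\nu\in\Lambda}\frac{a_\nu}{t+\nu^2},\qquad a_\nu=\nu^2\prod_{l\in\Lambda\setminus\{\nu\}}\Big(1-\frac{\nu^2}{l^2}\Big)^{-1}.$$

Since $Q(t)=O(t^{-k-2})$ at infinity, $\sum a_\nu\nu^{2j}=0$ for $0\le j\le k$. In particular, $tQ(t)=-\sum a_\nu\nu^2/(t+\nu^2)$. Hence

$$I_k:=\int_0^\infty t^2Q(t^2)\,dt=-\frac\pi2\sum_{\nu\in\Lambda}a_\nu\nu .$$

As $\sum\nu^{-2}<2$, we have $I_k\ge\int_0^\infty t^2e^{-2t^2}dt$. Put $\sigma(\pm\nu)=-\pi a_\nu/(4I_k)$ for $\nu\in\Lambda$, and $\sigma=0$ elsewhere. Both identities follow.

To estimate $a_\nu$, use $\cos(\pi t/2)=\prod_{l\text{ odd}}(1-t^2/l^2)$, the product being over positive $l$. It shows that $a_2$ and $a_4$ are bounded uniformly in $k$. Differentiating it at an odd $\nu$ gives

$$\prod_{l\text{ odd},\ l\ne\nu}|1-\nu^2/l^2|=\pi\nu/4 .$$

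For $\nu<2k$, the factors with $l>2k$ have product at most $e^{-\nu^2/(6k)}$, because the corresponding sum of $l^{-2}$ is at least $1/(4k+2)$. Thus, for odd $\nu\in\Lambda$,

$$|a_\nu|\le\frac{4\nu\,e^{-\nu^2/(6k)}}{\pi\,|1-\nu^2/4|\,|1-\nu^2/16|}.$$

This gives the required bound. □

Fix an integer $J\ge1$ and put

$$M=27\cdot9^J,\qquad m=2M,\qquad S(\xi)=\tfrac12(\xi_1+\dots+\xi_m),\quad \xi\in\{-1,1\}^m.$$

Let $\mathbb E_*f=\mathbb E(|S|f)/\mathbb E|S|$. The next lemma detects the corner of $|S|$ at $J$ scales simultaneously.

LEMMA 2. *There are an absolute constant $\gamma\in(0,1]$ and functions $\varphi_1,\dots,\varphi_J$ on $\{-1,1\}^m$ such that*

(a) $\sum_j|\varphi_j|\le1$;

(b) $\hat\varphi_j(A)=0$ *whenever* $|A|\le2\cdot9^j$;

(c) $\mathbb E_*\varphi_j=\gamma9^{-j}$ *and* $\mathbb E_*|\varphi_j|\le9^{-j}$.

*Proof.* Let $\beta(l)=4^{-M}\binom{2M}{M+l}$ be the probability that $S=l$. We use the classical identity $\mathbb E|S|=M\beta(0)$ and the estimate

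$$\frac{\beta(0)}{\beta(l)}=\prod_{i=1}^{|l|}\Big(1+\frac{2i-1}{M-i+1}\Big)\le e^{2l^2/M},\qquad |l|\le M/2.\tag{2}$$

Put $k_j=9^j$ and $L_j=3^{J-j}$, so that $27k_jL_j^2=M$. Let $\sigma_j$ be given by Lemma 1 with $k=k_j$. On the set $S=l$ define

$$\varphi_j=\frac{\sigma_j(\nu)\,\beta(0)}{29C_1\,\beta(l)},$$

where $\nu$ is the integer nearest to $l/L_j$.

If this value is nonzero, then $L_j/2<|l|<\frac32L_j|\nu|\le M/2$. By (2), $\beta(0)/\beta(l)\le e^{\nu^2/(6k_j)}$. Therefore

$$|\varphi_j|\le\frac1{29|\nu|^3}\le\frac{27}{29}\Big(\frac{L_j}{2|l|}\Big)^3.$$

The sum over those $j$ for which $L_j<2|l|$ is at most $\frac{27}{29}\cdot\frac{27}{26}<1$. This proves (a).

For every function $f$ on the integers,

$$\mathbb E\,\varphi_jf(S)=\frac{\beta(0)}{29C_1}\sum_\nu\sigma_j(\nu)\sum_{|i|<L_j/2}f(L_j\nu+i).\tag{3}$$

This vanishes if $f$ is a polynomial of degree at most $2k_j$. By symmetrization [21], the conditional mean of $\prod_{i\in A}\xi_i$ given $S$ is a polynomial in $S$ of degree at most $|A|$. This proves (b).

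For $f(l)=|l|$ and $\nu\ne0$, the inner sum in (3) is $L_j^2|\nu|$. Hence $\mathbb E_*\varphi_j=\gamma/k_j$ with $\gamma=1/(783C_1)$. The same computation gives

$$\mathbb E_*|\varphi_j|\le\frac1{783k_j}\sum_{\nu\ne0}\nu^{-2}\le\frac1{k_j}.\qquad\square$$

Now take $d$ blocks $\xi=(\xi^1,\dots,\xi^d)$, each of $m$ signs, and put

$$P(\xi)=S(\xi^1)\cdots S(\xi^d).$$

THEOREM 1. *There are absolute constants $c,\delta\in(0,1)$ and $\tau_0$ with the following property. If $d\ge\tau_09^J$, then some function $F\ge0$ on $\{-1,1\}^{dm}$ satisfies*

$$\mathbb EF=1,\qquad \hat F(A)=0\quad(0<|A|\le2\delta Jd),\tag{4}$$

$$\mathbb E\,F|P|\ge\tfrac3{16}\exp(cd/9^J)\,\mathbb E|P|.\tag{5}$$

*Proof.* (1) Given $\xi$, label the blocks independently. Block $i$ receives the label $j$ with probability $|\varphi_j(\xi^i)|$, and no label with the remaining probability. This is possible by Lemma 2(a). Put $r_{ij}=\operatorname{sgn}\varphi_j(\xi^i)$ if its label is $j$, and $r_{ij}=0$ otherwise.

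Let $I_j$ be the set of blocks with label $j$. Put $\tau_j=d/9^j$ and consider the events

$$E_j=\Big\{|I_j|\le2\tau_j,\quad \sum_ir_{ij}\ge\gamma\tau_j/2\Big\}.$$

Suppose that $\xi$ has density $|P|/\mathbb E|P|$. We again denote expectation by $\mathbb E_*$. The blocks remain independent. By Lemma 2(c), $|I_j|$ has mean at most $\tau_j$, the sum $\sum_ir_{ij}$ has mean $\gamma\tau_j$, and both have variance at most $\tau_j$. By Chebyshev's inequality, $E_j$ fails with probability at most $(1+4\gamma^{-2})/\tau_j$. These bounds form a geometric progression. For large $\tau_0$, therefore, all the $E_j$ hold together with probability at least $3/4$.

(2) We approximate the indicator of $E_j$ by a function without terms of low degree in the signs $r_{ij}$. For a set $I$ with $|I|\le2\tau_j$, let $f_{j,I}$ be the indicator of $\sum_{i\in I}r_i\ge\gamma\tau_j/2$ on $\{-1,1\}^I$. Hoeffding's inequality gives

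$$|\hat f_{j,I}(A)|\le\mathbb Ef_{j,I}\le e^{-\gamma^2\tau_j/16}.$$

The number of sets $A\subset I$ with $|A|\le\delta\tau_j$ is at most

$$\delta^{-\delta\tau_j}(1+\delta)^{2\tau_j}\le(e^2/\delta)^{\delta\tau_j}.$$

Put $c=\gamma^2/32$ and choose $\delta$ so that $\delta\ln(e^2/\delta)\le c$. Define

$$\Gamma_j=\sum_{A\subset I_j,\ |A|>\delta\tau_j}\hat f_{j,I_j}(A)\prod_{i\in A}r_{ij}$$

if $|I_j|\le2\tau_j$, and $\Gamma_j=0$ otherwise. Then $|\Gamma_j-\mathbf 1_{E_j}|\le e^{-c\tau_j}$ for every outcome.

Put $\eta=e^{-c\tau_J}$. We may assume that $\eta\le1/2$. Then $\sum_je^{-c\tau_j}\le2\eta$, and so

$$\Big|\prod_j\Gamma_j-\prod_j\mathbf 1_{E_j}\Big|\le e^{2\eta}-1\le4\eta.\tag{6}$$

Let $U(\xi)$ be the mean of $\prod_j\Gamma_j$ over the labels, and put $F=1+U/(4\eta)$. By (6), $F\ge0$. By step (1), $\mathbb E_*U\ge3/4-4\eta$. Thus $\mathbb E_*F\ge3/(16\eta)$, which is (5).

(3) The function $U$ is a linear combination of products

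$$\prod_j\Big(\prod_{i\in A_j}\varphi_j(\xi^i)\prod_{i\in I_j\setminus A_j}|\varphi_j(\xi^i)|\Big)\prod_{i\notin\bigcup_jI_j}\Big(1-\sum_j|\varphi_j(\xi^i)|\Big).$$

Here the $I_j$ are disjoint, $A_j\subset I_j$, and $|A_j|>\delta\tau_j$. Different factors depend on different blocks. By Lemma 2(b), every monomial in such a product has degree greater than

$$\sum_{j=1}^J\delta\tau_j\cdot2\cdot9^j=2\delta Jd.$$

This proves (4). □

NOTES. (1) Each scale contributes the same amount $2\delta d$ to the degree. A finer scale involves fewer blocks, but each of them contributes more.

(2) Take $d$ large and $9^J$ of order $\sqrt d$. Then, for an absolute $c'>0$, every polynomial $Q\ge|P|$ of degree at most $c'd\ln d$ satisfies $\mathbb EQ=\mathbb EFQ\ge e^{c'\sqrt d}\,\mathbb E|P|$, although $P$ has degree only $d$. This extra logarithm produces the superpolynomial bound.

## 3. Construction of the Functional

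We now hide the density $F$ in one of many directions.

LEMMA 3. *There is an absolute constant $C_0$ with the following property. Let $q\ge1$ and $K=n^{\exp(-C_0q)}\ge2$. Then $n>10^5$, and there exist a finite set $\Omega$, a map $X:\Omega\to\{0,\pm1\}^n\setminus\{0\}$, and finite families of vectors $v_\kappa\in R^n$ and functions $F_\kappa\ge0$ on $\Omega$ such that $|v_\kappa|\le\sqrt n$ and the following hold for some $\mu_0\ge1$ and $\mu_1\ge16K\mu_0$.*

(a) $\mathbb E_\omega|\langle v_\kappa,X(\omega)\rangle|=\mu_0$ *for every $\kappa$.*

(b) *The quantity $F_\kappa(\omega)|\langle v_\kappa,X(\omega)\rangle|$ has mean $\mu_1$ over $\omega$ for every $\kappa$, and mean $\mu_1$ over $\kappa$ for every $\omega$.*

(c) *Every function $f$ on $\Omega$ satisfies*

$$\mathbb E_\kappa\big(\mathbb E_\omega(F_\kappa-1)f\big)^2\le n^{-q}\,\mathbb E_\omega f^2.\tag{7}$$

*Proof.* Take $J=\lceil2q/\delta\rceil$, $m=54\cdot9^J$ and $d=\lfloor\ln n/(2\ln m)\rfloor$. We have

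$$\ln n=e^{C_0q}\ln K,\qquad 2\cdot9^J\ln m\le e^{6J}\le e^{18q/\delta}.$$

For large $C_0$ it follows that $d\ge1$ and $d/9^J\ge\max(\tau_0,\,8c^{-1}\ln K)$. In particular,

$$10^5<m^{2d}\le n\le m^{4d},\qquad m^{2\delta Jd}\ge n^q.$$

Take $F$ from Theorem 1. Put $\mu_0=\mathbb E|P|$ and $\mu_1=\mathbb EF|P|$. Then $\mu_0\ge1$, because $\mathbb E|S|\ge\sqrt M/2$. Also $\mu_1/\mu_0\ge\frac3{16}K^8\ge16K$.

Let $\Omega$ consist of the $d$-tuples $\omega=(\omega^1,\dots,\omega^d)$ of $m\times m$ sign matrices. Put $X(\omega)=\omega^1\otimes\dots\otimes\omega^d$, padded with zeros to length $n$.

An index $\kappa$ assigns to every pair $(i,l)$, $i\le d$, $l\le m$, a column $a_{il}\in\{1,\dots,m\}$ and a sign $\epsilon_{il}$. Define

$$(\xi_\kappa(\omega))^i_l=\epsilon_{il}\,\omega^i_{l,a_{il}},\qquad F_\kappa(\omega)=F(\xi_\kappa(\omega)).$$

The polynomial $P(\xi_\kappa(\omega))$ is linear in each $\omega^i$. Hence it equals $\langle v_\kappa,X(\omega)\rangle$, where $|v_\kappa|=(m/4)^{d/2}\le\sqrt n$. If either of $\kappa,\omega$ is fixed and the other is uniform, then $\xi_\kappa(\omega)$ is uniform. This proves (a) and (b).

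For a set $A$ of pairs, let $A^a=\{(i,l,a_{il}):(i,l)\in A\}$. By (4),

$$\mathbb E_\omega(F_\kappa-1)f=\sum_{|A|>2\delta Jd}\hat F(A)\hat f(A^a)\prod_{(i,l)\in A}\epsilon_{il}.$$

Since $F$ is a density, $|\hat F(A)|\le1$. The mean square over the signs is therefore at most $\sum_{|A|>2\delta Jd}\hat f(A^a)^2$. A given set of triples can equal $A^a$ for only one $A$, and does so with probability at most $m^{-|A|}\le n^{-q}$. Parseval's identity gives (7). □

From now on we assume that

$$s\ge1,\qquad K=n^{\exp(-Cs)}\ge2.\tag{H}$$

Here $C=C_0C_2$, and $C_2\ge7$ is an absolute constant chosen in Section 5. Apply Lemma 3 with $q=C_2s$.

Let $\mathcal V$ consist of the vectors $v_\kappa$ and the coordinate vectors $\mathbf e_1,\dots,\mathbf e_n$. Choose an integer $k$ with $4^k\ge|\mathcal V|$, and define

$$g(x)=\Big(\sum_{v\in\mathcal V}\langle v,x\rangle^{2k}\Big)^{1/k}.\tag{8}$$

This function is the square of a norm, and is strictly convex and continuously differentiable. Its square root lies between $\max_{\mathcal V}|\langle v,x\rangle|$ and twice that number. Consequently, every system (1) satisfies

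$$\max_{v\in\mathcal V}h_b(v)\le\sqrt{G(b)}\le2\max_{v\in\mathcal V}h_b(v).\tag{9}$$

## 4. Testing Finitely Many Controls

Divide $[0,1]$ into equal intervals indexed by $\Omega$. Let $b_0(t)=X(\omega)$ on the interval with index $\omega$. By Lemma 3(a) and (9),

$$0<G(b_0)\le4\mu_0^2.\tag{10}$$

THEOREM 2. *Let (H) hold, and let $g$ be given by (8). For any feasible controls $u_0,\dots,u_N$ with $N\le n^s$, there is a piecewise constant function $\rho\ge1/4$ with $\int_0^1\rho\,dt=1$ such that*

$$x(\rho b_0,u_j)=x(b_0,u_j)\quad(0\le j\le N),\qquad G(\rho b_0)\ge K^2G(b_0).$$

*Proof.* Identify functions on $\Omega$ with step functions. Let $\bar u_j(\omega)$ be the mean of $u_j$ on the corresponding interval. Let $V$ be the span of the constant 1 and the coordinates of all the functions $\bar u_jX$. The required equalities will follow from

$$\mathbb E(\rho-1)f=0\qquad\forall f\in V.\tag{11}$$

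The dimension $r$ of $V$ is at most $3n^{2s}$. Hence $128r^3\le n^{7s}\le n^q$.

By Auerbach's lemma, $V$ has a basis $f_1,\dots,f_r$ such that $\mathbb E|f_i|=1$ and $\max_i|c_i|\le\mathbb E|\sum_ic_if_i|$ for all coefficients $c_i$. Let $\chi$ be the indicator of the set where $\sum_i|f_i|\le2r$. Then $\mathbb E\chi\ge1/2$ and $\mathbb E(\chi f_i)^2\le2r$. Put

$$\Delta_\kappa=\sum_i|\mathbb E(F_\kappa-1)\chi f_i|,\qquad Y_\kappa=\mu_1^{-1}\,\mathbb E\,\chi F_\kappa|\langle v_\kappa,X\rangle|.$$

By (7), $\mathbb E_\kappa\Delta_\kappa\le r\sqrt{2r}\,n^{-q/2}\le1/8$. By Lemma 3(b), $Y_\kappa\le1$ and $\mathbb E_\kappa Y_\kappa=\mathbb E\chi\ge1/2$. Thus some $\kappa$ satisfies $Y_\kappa-2\Delta_\kappa\ge1/4$. For this index, $Y_\kappa\ge1/4$ and $\Delta_\kappa\le1/2$.

The functional $f\mapsto\mathbb E(F_\kappa-1)\chi f$ therefore has norm at most $1/2$ on $V\subset L_1(\Omega)$. By the Hahn–Banach theorem, it coincides on $V$ with $f\mapsto\mathbb E\zeta f$ for some $\zeta$ with $|\zeta|\le1/2$. Set

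$$\rho=1+\tfrac12\big((F_\kappa-1)\chi-\zeta\big).$$

Then (11) holds and $\rho\ge\frac14+\frac12\chi F_\kappa$. Hence

$$h_{\rho b_0}(v_\kappa)\ge\tfrac12\mu_1Y_\kappa\ge2K\mu_0.$$

It remains to use (9) and (10). □

COROLLARY. *Under the same assumptions, let $w$ be globally optimal for $b_0$, and put $z=x(b_0,w)$. For any $N\le n^s$ points $y_1,\dots,y_N$ with $g(y_j)=g(z)$, there is a system $b=\rho b_0$, $\rho\ge1/4$, with the following properties.*

(a) *The linearized problems at $y_1,\dots,y_N$ have the same extremal controls and terminal states as for $b_0$. In particular, (E) holds at all these points.*

(b) *The control $w$ still leads to $z$ and is a strict local maximum in the $L_1$ metric.*

(c) $g(z)\le K^{-2}G(b)$.

*Proof.* Apply Theorem 2 to $u_0=w$ and $u_j=\operatorname{sgn}\langle g'(y_j),b_0\rangle$. Multiplication by $\rho>0$ preserves these signs. This gives (a), (c) and $x(b,w)=z$.

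We claim that $\langle g'(z),X(\omega)\rangle\ne0$ for every $\omega$. Otherwise, changing $w$ on one interval would give a state $z'\ne z$, reachable for $b_0$, with $\langle g'(z),z'-z\rangle=0$. Strict convexity would imply $g(z')>g(z)$.

Thus $w=\operatorname{sgn}\langle g'(z),b_0\rangle$ almost everywhere, and for some $\alpha>0$ every feasible $u$ satisfies

$$\langle g'(z),x(b,u)-z\rangle=-\int_0^1\rho\,|\langle g'(z),b_0\rangle|\,|u-w|\,dt\le-\alpha\|u-w\|_1.$$

Since $|x(b,u)-z|=O(\|u-w\|_1)$ and $g$ is differentiable, (b) follows. □

NOTE. Theorem 2 covers every deterministic method that adaptively tries at most $n^s$ controls and observes their terminal states. Run the method on $b_0$ and apply the theorem to the controls it chooses. It receives the same answers on $\rho b_0$.

EXAMPLE. Theorem 2 cannot hold for $g(x)=|x|^2$. This follows from the usual argument for the little Grothendieck inequality, cf. [11].

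Given $b$ and $\eta>0$, put $a_Y=(\langle Yb,b\rangle+\eta|b|^2)^{1/2}$. Let $Y$ maximize $\int a_Y$ over positive semidefinite matrices of trace 1, and let $\Theta$ be the maximum. All integrals are over the set where $b\ne0$. For $Z=\int bb^{T}/a_Y$, optimality gives

$$\lambda_{\max}(Z)=\operatorname{tr}YZ\le\operatorname{tr}(Y+\eta I)Z=\Theta.$$

Take as $n$ controls the coordinates of $\sqrt\eta\,b/a_Y$. If $\rho\ge0$ preserves their terminal states, then $\int\rho\,bb^T/a_Y=Z$ and $\int\rho\,a_Y=\Theta$. The Cauchy–Schwarz inequality gives $h_{\rho b}(p)\le\Theta|p|$. For a standard Gaussian vector $\Xi$,

$$\Theta\le\sqrt{\pi/2}\ \mathbb E\,h_b(Y^{1/2}\Xi)+\sqrt\eta\int|b|\le\sqrt{\pi G(b)/2}+\sqrt\eta\int|b|.$$

So in the quadratic case, $n$ controls bound $G(\rho b)/G(b)$ by a number arbitrarily close to $\pi/2$.

## 5. Randomized Search

A *search method* knows $g$, chooses vectors $p_1,p_2,\ldots\ne0$, and receives the exact states $x_b(p_j)$. Each choice may depend measurably on the previous answers and on a random seed. The method has no other access to $b$.

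Theorem 2 does not cover such methods, since $\rho$ was chosen after the controls. Moreover, (7) only makes the changes in the answers small, and exact answers can reveal small changes. We conceal them by adding random planar zonoids to the reachable set.

Put $N=\lfloor n^s\rfloor\ge n$ and $\theta=N^{-3}/4$. All constants in the notation $N^{O(1)}$ are absolute and do not depend on $C_2$.

LEMMA 4. *There is a set $\mathcal E$ of $N^{O(1)}$ unit vectors such that, for any $N^2$ vectors $z_i\in R^n$, some $e\in\mathcal E$ satisfies $|\langle e,z_i\rangle|\ge\theta|z_i|$ for all $i$.*

*Proof.* For a unit vector $z$ and a uniformly random unit vector $e$, the probability that $|\langle e,z\rangle|<2\theta$ is at most $2\theta\sqrt n$. Hence $e$ has scalar product at least $2\theta$ in modulus with each of $N^2$ given unit vectors with probability at least $1/2$.

Take a $\theta$-net of the sphere with at most $(3/\theta)^n$ points. By the union bound, $\lfloor nN^2\log_2(3/\theta)\rfloor+1$ independent choices of $e$ serve all $N^2$-tuples from the net with positive probability. Passing from the net to the sphere loses at most $\theta$. □

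Let $\mathcal A$ consist of the vectors $0$, $\mathbf e_i$ and $\mathbf e_i+\mathbf e_j$, where $i=j$ is allowed. Put

$$\mathcal P=\{(e,\ e'+\theta a/4):\ e,e'\in\mathcal E,\ a\in\mathcal A\},\qquad B=3/\theta.$$

For a family $\zeta=(\zeta_{e,\ell})$ of continuous functions on $[-B,B]$, indexed by $\mathcal P$, define

$$H[\zeta](p)=\sum_{(e,\ell)\in\mathcal P}\int_{-B}^B|\langle\ell-te,p\rangle|\,\zeta_{e,\ell}(t)\,dt,$$

$$L[\zeta](p)=\sum_{(e,\ell)\in\mathcal P}\int_{-B}^B(\ell-te)\operatorname{sgn}\langle\ell-te,p\rangle\,\zeta_{e,\ell}(t)\,dt.$$

LEMMA 5. *Let $f$ be even, positively homogeneous of degree one, and of class $C^3$ outside the origin. Suppose that its derivatives of orders $0,\dots,3$ have norm at most 1 on the unit sphere. Then, for any nonzero $p_1,\dots,p_N$, there is a family $\zeta$ of $C^1$ functions vanishing at $-B$ such that*

$$L[\zeta](p_j)=f'(p_j)\quad(1\le j\le N),\qquad \sum_{\mathcal P}\int_{-B}^B(\zeta_{e,\ell}')^2\,dt\le N^{O(1)}.$$

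*Proof.* (1) Choose $e\in\mathcal E$ with $|\langle e,p_j\rangle|\ge\theta|p_j|$ for all $j$. The points $z_j=p_j/\langle e,p_j\rangle$ lie in the hyperplane $\Pi=\{z:\langle e,z\rangle=1\}$, and $|z_j|\le1/\theta$. Discard repeated points.

Apply Lemma 4 to their differences to obtain $e'\in\mathcal E$. Number the points so that $\langle e',z_j\rangle$ increases, and put $r_j=|z_{j+1}-z_j|$. Below, $\ell$ ranges over $e'+\theta\mathcal A/4$. Every such $\ell$ satisfies

$$\langle\ell,z_{j+1}-z_j\rangle\ge\theta r_j/2.\tag{12}$$

(2) Let $T_j$ be the Taylor polynomial of degree two of $f$ at $z_j$. By homogeneity, the third derivative of $f$ has norm at most 1 on $\Pi$. Hence, for $i\le2$, the $i$-th derivative of $T_{j+1}-T_j$ at $z_j$ has norm at most $r_j^{3-i}$.

Let $\ell_0,\ell_i,\ell_{ik}$ be the linear forms of $x\in R^n$ corresponding to $a=0,\ \mathbf e_i,\ \mathbf e_i+\mathbf e_k$. Then

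$$x_i=\frac4\theta(\ell_i-\ell_0),\qquad x_ix_k=\frac8{\theta^2}(\ell_{ik}^2-\ell_i^2-\ell_k^2+\ell_0^2).$$

We can therefore write

$$T_1(z)=\sum_\ell Q_{0\ell}(\langle\ell,z\rangle),\qquad (T_{j+1}-T_j)(z)=\sum_\ell Q_{j\ell}(\langle\ell,z-z_j\rangle)$$

with quadratic polynomials in one variable. The coefficients of $Q_{0\ell}$ are at most $N^{O(1)}$ in modulus. For $j\ge1$, the coefficient of $t^i$ in $Q_{j\ell}$ is at most $N^{O(1)}r_j^{3-i}$ in modulus.

(3) Fix a smooth function $\chi$ equal to 0 on $(-\infty,1/3]$ and to 1 on $[2/3,\infty)$. With $t_{j\ell}=\langle\ell,z_j\rangle$, put

$$f_\ell(t)=Q_{0\ell}(t)+\sum_j\chi\Big(\frac{2(t-t_{j\ell})}{\theta r_j}\Big)Q_{j\ell}(t-t_{j\ell}).$$

By (12), for $t$ near $t_{k\ell}$ the factor $\chi$ equals 1 if $j<k$ and 0 if $j\ge k$. The sum telescopes, and

$$\sum_\ell f_\ell(\langle\ell,z\rangle)=T_k(z)\quad\text{near }z_k.\tag{13}$$

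Where the $j$-th factor $\chi$ varies, $|t-t_{j\ell}|\le r_j$. There the $i$-th derivative of the $j$-th term is at most $N^{O(1)}r_j^{3-i}$ for $i\le3$. Elsewhere that term is zero or the polynomial itself. Since $r_j\le2/\theta$, the $C^3$ norm of $f_\ell$ on $[-B,B]$ is at most $N^{O(1)}$, however close together the points are.

Multiply $f_\ell$ by a smooth cutoff supported in $(-B,B)$ and equal to 1 near $[-2/\theta,2/\theta]$. This preserves (13) and the bound.

(4) Put $\zeta_{e,\ell}=f_\ell''/2$ for the pairs used above, and let the other components vanish. Since $\frac12\int|t'-t|f_\ell''(t)\,dt=f_\ell(t')$, the restriction of $H[\zeta]$ to $\Pi$ is the left side of (13).

Thus $H[\zeta]$ and $f$ have the same value and the same derivatives along $\Pi$ at each $z_k$. Both functions are even and homogeneous, so their full gradients agree at each $p_j$. As $\langle e,p_j\rangle\ne0$, differentiation under the integral is valid and gives $L[\zeta](p_j)=f'(p_j)$. The bound on $\zeta'$ follows from step (3). □

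THEOREM 3. *Let (H) hold, and let $g$ be given by (8). No search method that solves at most $n^s$ linearized problems can return, for every system (1) and with probability at least $2/3$, a number $\hat G$ such that*

$$\hat G\le G(b)\le K^2\hat G.$$

*Proof.* (1) We first construct the systems. For a standard Gaussian vector $\Xi$, put

$$\Phi_\omega(p)=\mathbb E_\Xi|\langle p,X(\omega)+\Xi/n\rangle|=\frac{|p|}n\,\phi\Big(\frac{n\langle p,X(\omega)\rangle}{|p|}\Big),$$

where $\phi(t)=\mathbb E|t+\Xi_1|$. The first three derivatives of $\phi$ are bounded and $|X|\le\sqrt n$. Hence $\Phi_\omega$ satisfies the assumptions of Lemma 5 after division by $N^{O(1)}$. Also

$$|\langle p,X(\omega)\rangle|\le\Phi_\omega(p)\le|\langle p,X(\omega)\rangle|+|p|/n.\tag{14}$$

Let $W=(W_{e,\ell})$ be independent Brownian motions on $[-B,B]$, starting from zero at $-B$. Consider

$$h^0=\mathbb E_\omega\Phi_\omega+\varepsilon H[1+\varepsilon W],\qquad h^\kappa=\mathbb E_\omega\frac{1+F_\kappa(\omega)}2\Phi_\omega+\varepsilon H[1+\varepsilon W].$$

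Call $W$ *good* if $|\varepsilon W_{e,\ell}(t)|<1$ for all pairs and all $t$. By Doob's inequality, this fails with probability at most $2B|\mathcal P|\varepsilon^2$. We can choose $\varepsilon$ with $1/\varepsilon\le N^{O(1)}$ so that this probability is at most $0.01$ and every good $W$ satisfies $\varepsilon H[1+\varepsilon W](p)\le|p|/n$.

For good $W$, both $h^0$ and $h^\kappa$ have the form $h_b$. Indeed, $\Phi_\omega$ is the integral of $|\langle p,\cdot\rangle|$ against a finite measure on the sphere, so it comes from a bounded measurable coefficient. The remaining terms come from the coefficients $\varepsilon(1+\varepsilon W_{e,\ell}(t))(\ell-te)$. Run these finitely many systems one after another and rescale time.

We refer to the resulting systems as case 0 and case $\kappa$. By (9), (14) and Lemma 3,

$$\sqrt{G(b)}\le2(\mu_0+2/\sqrt n)\le4\mu_0\ \text{ in case }0,\qquad \sqrt{G(b)}\ge\mu_1/2\ge8K\mu_0\ \text{ in case }\kappa.\tag{15}$$

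(2) We next describe the answers. In case 0, the state $x_b(p)$ is a known function of $p$ plus $\varepsilon^2L[W](p)$. In case $\kappa$ it has the additional term

$$\tfrac12\mathbb E_\omega(F_\kappa(\omega)-1)\Phi_\omega'(p).$$

Use the same formulas when $W$ is not good, extending the method arbitrarily and stopping it after $N$ queries. Let $\mathbb P_0$ and $\mathbb P_\kappa$ be the laws of the record formed by the seed and the answers.

Each coordinate of $\varepsilon^2L[W](p)$ is a Wiener integral $I(\lambda)$ of a known element $\lambda$ of the Hilbert space $\mathcal H=L_2([-B,B])^{\mathcal P}$. For a given list of queries, apply Lemma 5 to each $\Phi_\omega$ and put $\eta_\omega=\varepsilon^{-2}\zeta'\in\mathcal H$. For each $\lambda$ arising from a query $p_j$, the product $\langle\lambda,\eta_\omega\rangle$ is the corresponding coordinate of $\Phi_\omega'(p_j)$. Moreover,

$$\|\eta_\omega\|^2\le N^{C_3},$$

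where $C_3$ is absolute and independent of $C_2$. We now fix $C_2=\max(7,C_3+1)$.

The method thus observes $I(\lambda)$ in case 0 and $I(\lambda)+\langle\lambda,\eta^\kappa\rangle$ in case $\kappa$, where

$$\eta^\kappa=\tfrac12\mathbb E_\omega(F_\kappa(\omega)-1)\eta_\omega.$$

The element $\eta^\kappa$ depends on the whole list of queries. However, its products with the elements $\lambda$ used up to a given moment depend only on the queries made up to that moment.

(3) Orthonormalize the elements $\lambda$ as they appear, obtaining $\lambda_1,\lambda_2,\dots$. If an element lies in the span of earlier ones, its answer is the same linear combination of earlier answers in both cases, and can be omitted.

Each $\lambda_j$ is determined by the past and is orthogonal to its predecessors. Hence, as usual for adaptive Gaussian information [22], $I(\lambda_j)$ is standard normal given the past. The corresponding observation has conditional variance 1. Its conditional mean is 0 in case 0 and $\langle\lambda_j,\eta^\kappa\rangle$ in case $\kappa$. The chain rule for relative entropy gives

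$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\kappa)=\tfrac12\,\mathbb E_{\mathbb P_0}\sum_j\langle\lambda_j,\eta^\kappa\rangle^2.$$

The law $\mathbb P_0$ does not depend on $\kappa$. For a fixed record, apply (7) to the functions $\omega\mapsto\langle\lambda_j,\eta_\omega\rangle$ and then use Bessel's inequality. We obtain

$$\mathbb E_\kappa\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\kappa)\le\tfrac18n^{-q}N^{C_3}\le\frac1{8n}.$$

By Pinsker's inequality, for some $\kappa$ the total variation distance between $\mathbb P_0$ and $\mathbb P_\kappa$ is less than $0.1$.

Suppose the method had the stated accuracy. By (15), the event $\hat G\le16\mu_0^2$ would have probability at least $\frac23\cdot0.99=0.66$ under $\mathbb P_0$, and at most $0.34$ under $\mathbb P_\kappa$. This is a contradiction. □

NOTES. (1) Finding a reachable state $z$ with $g(z)\ge K^{-2}G(b)$ is at least as hard, since one may return $\hat G=g(z)$. For large $n$, the choice $s=(\ln\ln n)/(2C)$ gives the bound $n^{\Omega(\log\log n)}$ for every factor up to $\exp(2\sqrt{\ln n})$.

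(2) With a fixed division of time, all coefficients $b$ in the proof are positive pointwise multiples of one function. Revealing the extremal controls along with their terminal states therefore does not help.

(3) Problem (1) is a special case of the semi-linear and general problems of [1], so the bounds apply to those classes too. They concern the information supplied by trial controls or linearized problems. They make no claim about methods that read a formula for $b$, or about time-invariant systems.

(4) If $g$ is the square of a norm, a $1/2$-net of the dual unit sphere gives $G(b)$ within the factor 4 from at most $5^n$ linearized problems. We do not know the true order between this bound and $n^{\Omega(\log\log n)}$.

## References

1. Strekalovsky, A. S. (1995), On global maximum of a convex terminal functional in optimal control problems, *J. Global Optim.* **7**, 75–91.
2. Hiriart-Urruty, J.-B. and Ledyaev, Yu. S. (1996), A note on the characterization of the global maxima of a (tangentially) convex function over a convex set, *J. Convex Anal.* **3**, 55–61.
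3. Strekalovsky, A. S. (1998), Global optimality conditions for nonconvex optimization, *J. Global Optim.* **12**, 415–434.
4. Enkhbat, R. (2000), A global method for some class of optimization and control problems, *Int. J. Math. Math. Sci.* **23**, 605–616.
5. Strekalovskii, A. S. and Yakovleva, T. V. (2004), On a local and global search involved in nonconvex optimization problems, *Autom. Remote Control* **65**, 375–387.
6. Bárány, I. and Füredi, Z. (1987), Computing the volume is difficult, *Discrete Comput. Geom.* **2**, 319–326.
7. Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., and Simonovits, M. (2001), Deterministic and randomized polynomial-time approximation of radii, *Mathematika* **48**, 63–105.
8. Bolker, E. D. (1969), A class of convex bodies, *Trans. Amer. Math. Soc.* **145**, 323–345.
9. Talagrand, M. (1990), Embedding subspaces of $L_1$ into $\ell_1^N$, *Proc. Amer. Math. Soc.* **108**, 363–369.
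10. Reis, V. and Rothvoss, T. (2026), Linear-size $\ell_1$ sparsifiers, arXiv:2606.28147.
11. Nesterov, Yu. (1998), Semidefinite relaxation and nonconvex quadratic optimization, *Optim. Methods Softw.* **9**, 141–160.
12. Khot, S. and Naor, A. (2008), Linear equations modulo 2 and the $L_1$ diameter of convex bodies, *SIAM J. Comput.* **38**, 1448–1463.
13. Eisenbrand, F., Rothvoss, T., Russo, M., and Skorupinski, R. (2026), Optimal zonotope containment via adaptive Gaussian sampling, arXiv:2605.04183.
14. Bhaskara, A. and Vijayaraghavan, A. (2011), Approximating matrix $p$-norms, *Proc. SODA*, 497–511.
15. Li, Y., Wang, R., and Woodruff, D. P. (2019), Tight bounds for the subspace sketch problem with applications, arXiv:1904.05543.
16. Špalek, R. (2008), A dual polynomial for OR, arXiv:0803.4516.
17. Bun, M. and Thaler, J. (2013), Dual lower bounds for approximate degree and Markov–Bernstein inequalities, arXiv:1302.6191.
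18. Sherstov, A. A. (2011), The pattern matrix method, *SIAM J. Comput.* **40**, 1969–2000.
19. Diakonikolas, I., Kane, D. M., and Stewart, A. (2017), Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, *Proc. FOCS*, 73–84.
20. Whitney, H. (1934), Analytic extensions of differentiable functions defined in closed sets, *Trans. Amer. Math. Soc.* **36**, 63–89.
21. Minsky, M. and Papert, S. (1969), *Perceptrons*, MIT Press.
22. Traub, J. F., Wasilkowski, G. W., and Woźniakowski, H. (1988), *Information-Based Complexity*, Academic Press.
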